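\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\bH}{\bar H}
\newcommand{\br}{\bar\varrho}
\newcommand{\hJ}{\widehat J}
\newcommand{\hU}{\widehat U}
\newcommand{\hP}{\widehat P}

\title{The Price of Being Safe for Every Preference:\\ Tight Bounds for Safe Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
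\maketitle

\begin{abstract}
A preference-free learner explores an unknown Markov decision process once and must then return a good policy for any preference over $m$ objectives.
Without constraints, serving all linear preferences is known to cost only a logarithmic factor more than serving one.
We show that safety constraints make this factor polynomial.
We work in the model of \citet{li2026}, who reach a smooth Tchebycheff gap of $\epsilon$ in $\tO(\phi^2H^8S^4A/\epsilon^2)$ episodes, where $\phi$ is the inverse square of the normalized Slater margin.
Let $\Gamma=\min\{m,S,(H/\epsilon)^{2/3}\}$.
A learner whose outputs are safe for all preferences simultaneously needs $\Omega(\phi\Gamma H^3SA/\epsilon^2)$ episodes with two constraints and $\Omega((\phi+\Gamma)H^3SA/\epsilon^2)$ episodes with one.
This holds for cumulative and stepwise constraints, even if accuracy is required for only one preference at a time.
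An algorithm with zero constraint violation matches both bounds up to logarithms and a lower-order term.
With many objectives, the optimal dependence on accuracy is therefore $\epsilon^{-8/3}$ over a polynomial range of $\epsilon$.
Under linear scalarization it is $\epsilon^{-4}$.
\end{abstract}

\section{Introduction}

In multi-objective reinforcement learning (MORL), a preference specifies how several rewards should be traded off.
Preferences often become known only after the data have been collected.
\emph{Preference-free} learning therefore explores once and answers later preferences from the stored data \citep{wu2021,qiu2024}.
In unconstrained problems this flexibility is cheap.
With a simulator, all linear preferences over $m$ objectives can be served at the single-objective rate, up to logarithmic factors \citep{wang2026}.

\citet{li2026} added safety constraints to this setting.
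Their algorithm \texttt{PF-CSTRL} explores with zero constraint violation and then returns a safe policy for each preference.
With $S$ states, $A$ actions, horizon $H$ and $T$ episodes, its statistical error under smooth Tchebycheff scalarization is $\tO(\phi H^4S^2\sqrt{A/T})$.
Here $\phi$ (their $\phi_{\mathrm{safe}}$) is the inverse square of the normalized Slater margin.
They give no lower bound.
Exact feasibility costs a factor $\phi$ in samples for a single objective \citep{vaswani2022}, so one might expect the truth to be $\tO(\phi H^3SA/\epsilon^2)$ episodes for accuracy $\epsilon$.
This raises the question:

\begin{center}\emph{
Is preference-free learning still almost free when every returned policy has to be safe?}
\end{center}

We show that it is not, and we determine the cost.
There are three difficulties.
First, reward-free lower bounds use exponentially many reward functions, so with $m$ objectives they yield only a factor $\log m$.
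Second, a Tchebycheff preference can give substantial weight to only a few objectives, and errors on the others hardly affect the gap.
Third, a matching algorithm cannot afford to learn the whole transition kernel to accuracy $\epsilon$, yet it must explore safely and certify every output.

Our construction gives the two kinds of objectives different jobs.
Many lightly weighted objectives force the policy to follow one of exponentially many action patterns.
Two heavily weighted objectives charge for any unused cost budget.
Safety for all preferences forces the learner to leave a large budget unused on most patterns, so it pays at the heavy weight.

\vspace{5pt}
\noindent\textbf{Contributions.}
Let $\Gamma:=\min\{m,S,(H/\epsilon)^{2/3}\}$.
\textbf{(i)} We prove that two constraints force $\Omega(\phi\Gamma H^3SA/\epsilon^2)$ episodes, even with known rewards and costs and unrestricted exploration (Theorem~\ref{thm:lower}).
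\textbf{(ii)} We give a zero-violation algorithm that attains this bound up to logarithms and a lower-order term (Theorem~\ref{thm:upper}).
For $m\ge S$ and small $\epsilon$, the sample complexity bound of \texttt{PF-CSTRL} can thus be improved by the factor $\phi H^5S^2$, and by no more.
\textbf{(iii)} With a single constraint, we show that the product $\phi\Gamma$ becomes the sum $\phi+\Gamma$ (Theorem~\ref{thm:one}).
Under linear scalarization, the same results hold with $\Gamma$ replaced by $\min\{m,S,(H/\epsilon)^2\}$ (Theorem~\ref{thm:linear}).

\vspace{5pt}
\noindent\textbf{Related Work.}
Smooth Tchebycheff scalarization is due to \citet{lin2024} and was brought to MORL by \citet{qiu2024}.
For unconstrained linear preferences, \citet{wu2021} stated a lower bound with a factor $\min\{m,S\}$.
\citet{wang2026} points out that a lemma behind that bound fails for preferences in the simplex.
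He shows that, for discounted problems with a simulator, the right factor is $\min\{S,\log m\}$ up to logarithms in the other parameters.
\citet{chen2026} obtain the corresponding result for a list of $m$ rewards in the episodic setting.
For arbitrary rewards the factor is $S$ \citep{jin2020,menard2021,ridel2026}.
For constrained problems, \citet{vaswani2022} determine the dependence on the Slater margin with one objective, and \citet{huang2023} give a zero-violation reward-free algorithm.
We know of no earlier result in which constraints change the dependence on the number of objectives.

Several of our tools are borrowed.
The hard instance combines the nearly uniform transitions of \citet{jin2020} with the waiting state and tree of \citet{domingues2021}, as in recent reward-free lower bounds.
\citet{wang2026} also selects actions by a code, sparsifies reward weights by Maurey's method \citep{pisier1981}, and bounds the variance of differences of value functions.
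Our use of concentration on the cube follows the blowing-up method of \citet{ahlswede1976}.
The algorithm uses inverse counts as in \citet{menard2021}, mixing with a safe policy as in \citet{li2026}, the replay step of \citet{chen2026}, and the total variance argument of \citet{azar2013}.

\section{Preliminaries}

We use the episodic model of \citet{li2026}.
There are rewards $r_1,\dots,r_m$, costs $c_1,\dots,c_n$, a step-dependent transition kernel $P$, and a known initial distribution.
Each visit to a triple $x=(h,s,a)$ produces a next state and noisy rewards and costs in $[0,1]$, drawn from a fixed distribution independently of the past.
We write $V_i(\pi)$ and $V^c_j(\pi)$ for the expected totals of $r_i$ and $c_j$, and $V(\pi):=(V_i(\pi))_{i}$.
Policies may be randomized and depend on the history within an episode.
This includes \emph{mixtures}, which draw a Markov policy at the start of the episode.
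The attainable values are the same as for Markov policies.

\vspace{5pt}
\noindent\textbf{Safety Constraints.}
Each cost is supported on $d\in\{1,H\}$ known steps.
The case $d=1$ is stepwise safety, and $d=H$ is cumulative safety.
A policy is \emph{safe} if $V^c_j(\pi)\le\tau_j$ for all $j$, where $\tau_j\in[0,d]$ is known.

\begin{assumption}\label{ass:safe}
The learner is given a policy $\pi^\dagger$ and a margin $\varrho>0$ with $V^c_j(\pi^\dagger)\le\tau_j-\varrho$ for all $j$.
\end{assumption}

We set $\phi:=d^2/\varrho^2$.
Let $\mathfrak M$ be the class of such instances with horizon $H$, $A$ actions, and at most $S$ states, $m$ objectives and $n$ constraints.
The notation $\tO$ hides logarithms of all parameters.

\section{Scalarization of Multiple Objectives}

Fix $\mu>0$ and $\iota\in(0,1]$, and let $V_i^*$ be the maximum of $V_i$ over safe policies.
For a preference $\lambda$ in the simplex $\Delta_m$, the smooth Tchebycheff scalarization of a value vector $v$ is
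\begin{equation}\label{eq:stch}
F_\lambda(v):=\mu\ln\sum_i e^{\lambda_i(V_i^*+\iota-v_i)/\mu}
=\max_{w\in\Delta_m}\sum_i\bigl[w_i\lambda_i(V_i^*+\iota-v_i)-\mu w_i\ln w_i\bigr].
\end{equation}
It is convex, and $|F_\lambda(v)-F_\lambda(v')|\le\max_i\lambda_i|v_i-v_i'|$.

The linear weights in~\eqref{eq:stch} are the products $w\odot\lambda=(w_i\lambda_i)_i$, which satisfy $\sum_i\sqrt{w_i\lambda_i}\le1$.
The next proposition shows that such weights are compressible.
It is the source of the exponent $2/3$.

\begin{proposition}\label{prop:net}
For every $\alpha\in(0,1)$ there is a set $\mathcal Z\subset\{z\ge0:\|z\|_1\le1\}$, independent of the rewards, with $\ln|\mathcal Z|=\tO(\min\{m,\alpha^{-2/3}\})$ and the following property.
For all $w,\lambda\in\Delta_m$, some $z\in\mathcal Z$ satisfies $\|\sum_i(z_i-w_i\lambda_i)r_i\|_\infty\le\alpha$.
\end{proposition}

\noindent\textbf{Performance Metric.}
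Let $\SubOpt_\lambda(\pi):=F_\lambda(V(\pi))-\min_{\pi'\text{ safe}}F_\lambda(V(\pi'))$, and let $\epsilon\in(0,H]$.
A preference-free algorithm interacts for a prescribed number of episodes and returns a rule $\lambda\mapsto\widehat\pi_\lambda$.

\begin{definition}
The algorithm is \emph{$(\epsilon,\delta)$-reliable} if on every instance in $\mathfrak M$:
\begin{enumerate}
\item[\textup{(R1)}] with probability at least $1-\delta$, the policy $\widehat\pi_\lambda$ is safe for every $\lambda$;
\item[\textup{(R2)}] for each fixed $\lambda$, with probability at least $1-\delta$, we have $\SubOpt_\lambda(\widehat\pi_\lambda)\le\epsilon$.
\end{enumerate}
\end{definition}

Condition (R1) lets a user choose a preference after inspecting the learned trade-offs without losing safety.
\texttt{PF-CSTRL} satisfies it, because its safety proof uses an event that involves only the exploration data.
Its output has the same values as a mixture computed from those data, so our lower bounds apply to it.

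\section{A Lower Bound for Preference-Free Safe Multi-Objective RL}\label{sec:lower}

The hard family depends on a power of two $q=8k$ of order $\Gamma$, a bias $\sigma\in(0,1/2]$, and a number $g\in[0,1/4]$.
Appendix~\ref{app:lower} fixes their values.
Let $\bH:=\lfloor H/2\rfloor$, and let $S'$ be the largest power of two with $S'\le S/4$.

\vspace{5pt}
\noindent\textbf{Transitions.}
By two binary choices, the agent moves to one of three absorbing \emph{exits} $\out_0,\out_1,\out_2$, or to a waiting state.
It leaves the waiting state at one of $\lfloor H/4\rfloor$ consecutive times of its choice.
It then descends a binary tree with $S'$ leaves and takes an action at the leaf.
We call the triple $e=(\text{time},\text{leaf},\text{action})$ an \emph{arm}.
There are $M=\lfloor H/4\rfloor S'A$ arms.
Each has a known codeword $\chi_e\in\{\pm1\}^k$, and distinct codewords differ in at least $k/4$ places.

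Arm $e$ also has an unknown vector $\xi_e\in\{\pm1\}^k$.
Pulling it leads to the state $(j,\chi_{e,j},o)$ with probability
\[
\frac{1+\sigma\xi_{e,j}\,o}{2k},\qquad j\in[k],\quad o\in\{\pm1\}.
\]
The agent then chooses a sign $b$ and is absorbed in the state $(j,\chi_{e,j},o,b)$ of $\Omega:=[k]\times\{\pm1\}^3$.
Pulls are the only random transitions.
We call this instance $P_\xi$, and write $P_0$ for the instance with $\xi=0$.

\vspace{5pt}
\noindent\textbf{Rewards and Costs.}
Let $W$ be a $q\times q$ Hadamard matrix with columns indexed by $\Omega$.
There are two \emph{main} objectives $r_1,r_2$, a null objective $r_3\equiv0$, and $2q$ \emph{pattern} objectives $r_{\ell,\pm}$ with $\ell\in[q]$.
Rewards are paid in the last $\bH$ steps and costs in the last $D$ steps, where $D=1$ if $d=1$ and $D=\bH$ if $d=H$.
With $\kappa:=2\varrho/D$, the amounts per step are as follows.
\begin{center}
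\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccccc}
\toprule
State & $r_1$ & $r_2$ & $r_{\ell,\pm}$ & $c_1$ & $c_2$\\
\midrule
$\omega=(j,\chi,o,b)$ & $\frac12+\frac{bo}4$ & $\frac12+\frac{bo}4$ & $\frac12\pm\frac14W_{\ell\omega}$ & $\frac{1+bo}2$ & $\frac{1-bo}2$\\
$\out_0$ & $0$ & $0$ & $1$ & $\frac{1-\kappa}2$ & $\frac{1-\kappa}2$\\
$\out_1$ & $\frac12+g$ & $0$ & $1$ & $\frac12$ & $\frac12$\\
$\out_2$ & $0$ & $\frac12+g$ & $1$ & $\frac12$ & $\frac12$\\
\bottomrule
\end{tabular}
\end{center}
Both thresholds equal $D/2$.
The policy $\pi^\dagger$ goes to $\out_0$ and has margin exactly $\varrho$.

\vspace{5pt}
\noindent\textbf{Theoretical Results.}
Below, $C$ is a sufficiently large absolute constant.

\begin{assumption}\label{ass:range}
\textup{(a)} $A\ge2$, $H\ge C\ln S$, $\varrho\le d/6$, and $\Gamma\ge C\ln(SAH)$.
\textup{(b)} $\mu\le H/(C\ln\Gamma)$ and $\iota\le\max\{\mu,H/\Gamma\}$.
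\end{assumption}

The condition on $\iota$ holds automatically if $\mu\ge1$ or $\Gamma\le H$.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that Assumption~\ref{ass:range} holds, $n\ge2$ and $d\in\{1,H\}$.
Every $(\epsilon,1/4)$-reliable algorithm uses
\[
\Omega\left(\frac{\phi H^3SA}{\epsilon^2}\,\min\Bigl\{m,\ S,\ (H/\epsilon)^{2/3}\Bigr\}\right)
\]
episodes.
This remains true if it knows the rewards and costs and may explore with unsafe policies.
\end{theorem}

In particular, take $m\ge S$ and $\epsilon\le HS^{-3/2}$.
A gap bound of order $1/\sqrt T$ that depends only logarithmically on $m$, as that of \citet{li2026} does, cannot beat $\sqrt{\phi H^3S^2A/T}$ by more than logarithmic factors.

\section{A Matching Algorithm with Zero Constraint Violation}\label{sec:upper}

We call the functions $r_i/H$ and $c_j/d$ \emph{signals}, and denote their expected totals by $J_{r_i}(\pi),J_{c_j}(\pi)\in[0,1]$.
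Let $J_z:=\sum_iz_iJ_{r_i}$, $\bar\tau_j:=\tau_j/d$ and $\br:=\varrho/d$.
In this section, policies are finite mixtures of Markov policies.
The algorithm uses $9T$ episodes and the parameters
\[
L:=10\ln(2mnHSAT/\delta),\qquad \beta:=16HSL,\qquad \bar U:=96HSAL/T.
\]

Given counts $N(x)$, call a triple $x$ \emph{known} if $N(x)\ge\beta$, and put $u(x):=1/\max\{N(x),\beta\}$.
The \emph{empirical model} uses the empirical kernel $\hP$ and empirical signals at known triples.
It stops at the first unknown triple and collects no signal there.
Its values are denoted by $\hJ$.
Let $\hU(\pi)$ be the expected sum of $u$ in this model, including the stopping triple.
Let $U(\pi)$ be the same stopped expectation under $P$.

\begin{algorithm}[ht]
\caption{Exploration Stage}\label{alg:explore}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Build the empirical model from the first $t-1$ episodes
\State Let $\widetilde\pi^t$ maximize $\hU(\pi)$ subject to $\hJ_{c_j}(\pi)\le\bar\tau_j+\br+3\beta\hU(\pi)/\br$ for all $j$\label{line:lp}
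\State Set $u_t=\hU(\widetilde\pi^t)$ and $p_t=1/(3+6\beta u_t/\br^2)$
\State Execute the mixture $\pi^t=p_t\widetilde\pi^t+(1-p_t)\pi^\dagger$
\EndFor
\State Let $N$ be the counts used in the round with the smallest $u_t$
\State Replay each of $\pi^1,\dots,\pi^T$ eight times
\State \textbf{Return} the empirical model built from the first $N(x)$ replay samples at each known $x$
\end{algorithmic}
\end{algorithm}

For planning, take $\mathcal Z$ from Proposition~\ref{prop:net} with $\alpha:=\epsilon/(12H)$.
Let $\mathcal Y$ consist of the points $(y_0,\dots,y_n)\in\Delta_{n+1}$ whose entries are multiples of $1/((n+1)T)$.
Define
\[
\Lambda:=\min\bigl\{SL,\ L+\ln(|\mathcal Z||\mathcal Y|)\bigr\},\qquad \eta:=5\sqrt{\Lambda\bar U}+2\beta\bar U.
\]
If a step of either stage is undefined, the algorithm falls back on $\pi^\dagger$.

\begin{algorithm}[ht]
\caption{Planning Stage}\label{alg:plan}
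\begin{algorithmic}[1]
\State \emph{Menu:} for each $(z,y)\in\mathcal Z\times\mathcal Y$, compute the deterministic policy $\pi_{z,y}$ maximizing $y_0\hJ_z-\sum_{j\ge1}y_j\hJ_{c_j}$, by backward induction with a fixed tie-breaking rule
\State Let $\mathcal Q$ be the set of mixtures of menu policies with $\hJ_{c_j}\le\bar\tau_j-\eta$ for all $j$
\State Define $\widehat F_\lambda(\pi)$ by~\eqref{eq:stch}, with $H\hJ_{r_i}(\pi)$ for $v_i$ and $H\max_{\mathcal Q}\hJ_{r_i}$ for $V_i^*$
\State \textbf{Return} a minimizer $\widehat\pi_\lambda$ of $\widehat F_\lambda$ over $\mathcal Q$
\end{algorithmic}
\end{algorithm}

\vspace{5pt}
\noindent\textbf{Theoretical Results.}
Let $T_0:=\sqrt\phi\,H^3S^2A/\epsilon+\phi H^2S^2A$.

\begin{theorem}[Upper bound and safety]\label{thm:upper}
Suppose that Assumption~\ref{ass:safe} holds.
For any $\mu$ and $\iota$, there is
\[
T=\tO\left(\frac{\phi H^3SA}{\epsilon^2}\min\{\Gamma+n,\ S\}+T_0\right)
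\]
such that the following holds with probability at least $1-\delta$.
Every executed policy is safe, and for all $\lambda$ simultaneously, $\widehat\pi_\lambda$ is safe and $\SubOpt_\lambda(\widehat\pi_\lambda)\le\epsilon$.
\end{theorem}

The term $T_0$ is dominated when $\epsilon\le\Gamma/S$.
Theorems~\ref{thm:lower} and~\ref{thm:upper} then agree up to logarithms for $2\le n\le\Gamma$, and for all $n\ge2$ if $\Gamma=S$.
For example, let $n=2$ and $m\ge S$.
Under Assumption~\ref{ass:range}, the minimax number of episodes is
\[
\widetilde\Theta\bigl(\phi H^{11/3}SA\,\epsilon^{-8/3}\bigr)\qquad\text{for}\quad HS^{-3/2}\le\epsilon\le H^{2/5}S^{-3/5}.
\]
Theorem~\ref{thm:upper} is a statistical statement.
The planner enumerates a net, so it does not run in polynomial time, and its outputs are mixtures.

\section{Extensions}

\subsection{A Single Constraint}

With one constraint, write $y\in[0,1]$ for the point $(y,1-y)$ of $\mathcal Y$.
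A menu policy with small $y$ nearly minimizes the cost from every state, which makes its cost easier to estimate.
We exploit this by setting
\[
\eta_0:=5\sqrt{L\bar U}+2\beta\bar U,\qquad \eta_y:=\eta_0+2y\eta.
\]
Let $\mathcal Q_y$ be the set of mixtures of policies $\pi_{z,y'}$ with $y'\le y$ that satisfy $\hJ_c\le\bar\tau-\eta_y$.
The modified planner takes $\mathcal Q$ to be the convex hull of $\bigcup_y\mathcal Q_y$.

\begin{theorem}[One constraint]\label{thm:one}
Let $n=1$ and $d\in\{1,H\}$.
Under Assumption~\ref{ass:range}, every $(\epsilon,1/4)$-reliable algorithm uses $\Omega((\phi+\Gamma)H^3SA/\epsilon^2)$ episodes.
Conversely, under Assumption~\ref{ass:safe}, the modified algorithm is $(\epsilon,\delta)$-reliable for some
\[
T=\tO\bigl((\phi+\Gamma)H^3SA/\epsilon^2+T_0\bigr),
\]
and with probability at least $1-\delta$ it executes only safe policies.
\end{theorem}

Here $T_0$ is dominated when $\epsilon\le\sqrt\Gamma/S$.

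\subsection{Linear Scalarization}

Now define the gap by $\SubOpt_\lambda(\pi):=\max_{\pi'\text{ safe}}\langle\lambda,V(\pi')-V(\pi)\rangle$.

\begin{theorem}[Linear preferences]\label{thm:linear}
The bounds of Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:one} hold for this gap with $\Gamma:=\min\{m,S,(H/\epsilon)^2\}$, and Assumption~\ref{ass:range}(b) is not needed.
If instead safety is required only for each fixed $\lambda$, then $\tO(n\phi H^3SA/\epsilon^2+T_0)$ episodes of preference-free exploration suffice.
\end{theorem}

The last statement isolates the cause.
With the constraints and the accuracy requirement unchanged, moving the quantifier over $\lambda$ inside the safety event costs the factor $\Gamma$ when $n=2$.

\section{Theoretical Analysis}

We outline the two main arguments here.
The appendices contain complete proofs.

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}

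For each arm $e$ and pattern $y\in\{\pm1\}^k$, we build a preference that asks the agent to pull $e$ and play $b=y_j$.
The pattern objectives have total effective weight of order $1/q$, and the Hadamard transform loses another factor $\sqrt q$.
Deviating therefore costs about $Hq^{-3/2}$, which exceeds $\epsilon$ as long as $q\lesssim(H/\epsilon)^{2/3}$.
The main objectives also force an accurate policy to leave little slack in the first constraint.

Following $y$ shifts the cost in proportion to $\sigma\langle\xi_e,y\rangle/k$.
By (R2), the learner leaves little slack on a constant fraction of the patterns.
By (R1), $\xi_e$ must be far from all of those patterns.
Only an $e^{-\Omega(k)}$ fraction of the cube is far from such a large set, so the data contain $\Omega(k)$ nats about each arm.
One episode provides at most $\sigma^2$ nats.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}

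Exploration ensures $U(\pi)\le\bar U$ for every safe policy.
Replay makes the samples at different steps independent.
We can therefore evaluate the whole menu to accuracy $\eta$ by a union bound, although the menu depends on the same samples.
Every policy in $\mathcal Q$ is then safe, and tightening the constraints by $\eta$ loses $O(\eta/\br)$ in normalized reward.
Two applications of the minimax theorem pass from the menu to the scalarized problem.

\section{Conclusion}

Safety for all preferences has a polynomial statistical price.
That price adds to the price of a small margin with one constraint and multiplies it with two.
We leave open whether $T_0$ and the dependence on $n$ in Theorem~\ref{thm:upper} can be removed, and whether the rates can be attained in polynomial time.

\appendix

\section{Proof of Proposition~\ref{prop:net}}

Let $k_0:=\lceil\alpha^{-2/3}\rceil$, $k_1:=\lceil2k_0\ln(4HSA)\rceil$ and $s:=\min\{m,k_0+k_1\}$.
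Let $\mathcal Z$ consist of all $z\ge0$ with $\|z\|_1\le1$ that have at most $s$ nonzero entries, each a multiple of $\alpha/(2m)$.
Then $\ln|\mathcal Z|\le s\ln(3m^2/\alpha)$.

Given $w\odot\lambda$, keep the entries at the $k_0$ largest coordinates of $\lambda$.
Elsewhere $\lambda_i\le1/k_0$, so the remaining entries have total mass $\zeta\le1/k_0$.
If $\zeta>0$, draw $k_1$ independent indices in proportion to these entries, and replace the entries by $\zeta$ times the empirical distribution of the draws.
By Hoeffding's inequality, the weighted reward at a given triple changes by more than $\zeta/(2\sqrt{k_0})$ with probability at most $2e^{-k_1/(2k_0)}\le1/(2HSA)$.
Some draw therefore changes it by at most $k_0^{-3/2}/2\le\alpha/2$ at every triple.
Rounding the entries down adds at most $\alpha/2$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $q$ be the largest power of two with $q\le c_0\Gamma$, and put $z_0:=q^{-2}$ and $\bar\epsilon:=144\epsilon/\bH$.
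Choose the absolute constant $c_0$ small, and then $C$ large.
Assumption~\ref{ass:range}(a) gives
\begin{equation}\label{eq:constants}
2q+3\le m,\qquad q\le\Gamma/36,\qquad \bar\epsilon\le z_0\sqrt q/512,\qquad k>16\ln M,\qquad \sqrt q\ge128\cdot144 .
\end{equation}
We set $\sigma:=128\kappa\bar\epsilon$.
For use in Theorem~\ref{thm:one}, we treat at the same time the family without the second constraint, for which we set $\sigma:=128\bar\epsilon$.
Since $\kappa\le6\varrho/d\le1$, in both cases $\sigma\le1/2$ and $\bH\sigma/\sqrt q\le\epsilon$.

The instance has $6+2S'+12k\le S$ states.
Every episode is absorbed by step $H/4+5+\log_2S'$, before any payment is made.
Uniformly random codewords violate the distance requirement with probability at most $M^2e^{-k/8}<1$, so suitable codewords exist.
Also $M\ge HSA/64$.

For a policy, let $\psi_i$ be the probability of $\out_i$, and let $\psi:=\psi_0+\psi_1+\psi_2$.
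With the convention $bo=0$ at the exits, define the \emph{slack}
\[
\Sigma:=\kappa\psi_0-\E[bo].
\]
The two costs are $\frac D2(1-\Sigma)$ and $\frac D2(1+\Sigma-2\kappa\psi_0)$.
Thus the constraints say $\Sigma\ge0$ and $\Sigma\le2\kappa\psi_0$.

A safe policy has $\E[bo]\le\psi_0$, so $V_1/\bH\le(1-\psi)/2+\psi_0/4+\psi_1(\frac12+g)\le\frac12+g$.
The same bound holds for $V_2$, and going to any exit is safe.
Hence, for every $\xi$,
\begin{equation}\label{eq:ideal}
V_1^*=V_2^*=\bH(\tfrac12+g),\qquad V_3^*=0,\qquad V^*_{\ell,\pm}=\bH.
\end{equation}

For an arm $e$ and a pattern $y\in\{\pm1\}^k$, let
\[
\mathcal B:=\{(j,\chi_{e,j},o,y_j):j\in[k],\ o=\pm1\}\subset\Omega .
\]
Let $\miss$ be the probability of ending outside $\mathcal B$.
Let $v^0$ be the value vector obtained from a uniformly random final state in $\mathcal B$.
A subscript $\xi$ or $0$ on $\Sigma$ or $\miss$ indicates the instance.

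\subsection{Lemmas}

\begin{lemma}\label{lem:weights}
Fix $(e,y)$ and any $0<z_0\le1/(10q)$.
There is a weight vector $z$, independent of $\xi$, with $z_1=z_2=1$ and $z_3=0$, whose pattern weights lie in $[z_0,z_0(1+\sqrt q/4)]$ and have sum $\zeta\le5qz_0/2$, such that every policy satisfies
\begin{equation}\label{eq:linear}
\langle z,v^0-V(\pi)\rangle\ \ge\ \bH\Bigl(\frac\psi8+\frac\Sigma2+\frac{z_0\sqrt q}4\,\miss\Bigr).
\end{equation}
Equality holds if $\psi=0$.
\end{lemma}

\begin{proof}
Let $t:=W\mathbf 1_{\mathcal B}$.
Since $|\mathcal B|=q/4$ and $W^\top W=qI$, we have $\|t\|_\infty\le q/4$ and $\|t\|_1\le\sqrt q\|t\|_2=q^{3/2}/2$.
The weights $z_{\ell,\pm}:=z_0(1+[\pm t_\ell]^+/\sqrt q)$ therefore satisfy the stated bounds, and $\zeta\le1/4$.

The weighted pattern reward equals $\zeta$ at an exit.
At $\omega\in\Omega$ it equals
\[
\frac\zeta2+\frac{z_0}{4\sqrt q}(W^\top t)_\omega=\frac\zeta2+\frac{z_0\sqrt q}4\mathbf 1_{\mathcal B}(\omega).
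\]
The pattern objectives thus contribute $\frac{z_0\sqrt q}4\miss-\frac\zeta2\psi$ to $\langle z,v^0-V(\pi)\rangle/\bH$.
Since $v^0_1=v^0_2=\bH/2$, the main objectives contribute
\[
\psi-\tfrac12\E[bo]-(\psi_1+\psi_2)(\tfrac12+g)
=\tfrac12\Sigma+\psi_0(1-\tfrac\kappa2)+(\psi_1+\psi_2)(\tfrac12-g)\ge\tfrac12\Sigma+\tfrac14\psi .
\]
Adding the two contributions proves both claims.
\end{proof}

\begin{lemma}\label{lem:pref}
There is $g\in[0,1/4]$ such that for every $(e,y)$ some preference $\lambda=\lambda^{e,y}$, independent of $\xi$, has the following property.
In $P_\xi$, every safe policy with $\SubOpt_\lambda\le\epsilon$ satisfies
\[
\psi\le8\bar\epsilon,\qquad \miss_\xi\le1/128,\qquad \Sigma_\xi\le\sigma/8 .
\]
\end{lemma}

\begin{proof}
We choose $\lambda$ so that the gradient of $F_\lambda$ at $v^0$ is proportional to $-z$, apart from the null objective.
Put
\[
\lambda_0:=\frac1{24q},\qquad Z_0:=q^2\lambda_0e^{\lambda_0\bH/\mu},\qquad R:=4\mu\ln(4Z_0)=4\mu\ln\frac q6+\frac{\bH}{6q}.
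\]
Assumption~\ref{ass:range}(b) and~\eqref{eq:constants} give $2\iota\le R\le\bH/4$.
Set $g:=(R-\iota)/\bH$ and $R_i:=V_i^*+\iota-v^0_i$.
By~\eqref{eq:ideal}, $R_1=R_2=R$ and $R_3=\iota$, while $R_i\in[\bH/4,\bH]$ for every pattern objective.

\emph{The preference.}
For a pattern objective $i$, let $\lambda_i$ solve $\lambda_ie^{\lambda_iR_i/\mu}=Z_0z_i$.
The left side is increasing in $\lambda_i$.
It is at most $Z_0/q^2\le Z_0z_i$ at $\lambda_0$, and at least $Z_0z_i$ at $\lambda_0\max\{4,q^2z_i\}$.
Hence
\[
\lambda_0\le\lambda_i\le\lambda_0\max\{4,q^2z_i\}\le q^{-1/2},
\]
and these entries sum to at most $\lambda_0(8q+5q/2)<1/2$.
Set $\lambda_1=\lambda_2=1/4$, and give the remaining mass, which is at most $1/2$, to the null objective.

Now $\lambda_ie^{\lambda_iR_i/\mu}=Z_0z_i$ for every $i\ne3$.
Moreover, $e^{\lambda_iR_i/\mu}\le4Z_0$ for $i=1,2,3$, where for $i=3$ we use $\iota\le R/2$.
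Therefore
\[
Z:=\sum_ie^{\lambda_iR_i/\mu}\le12Z_0+Z_0\zeta/\lambda_0\le72Z_0 .
\]
For $i\ne3$ we have $\partial_iF_\lambda(v^0)=-(Z_0/Z)z_i$, and the third coordinate of every value vector is zero.
For a safe policy the right side of~\eqref{eq:linear} is nonnegative, so convexity gives
\begin{equation}\label{eq:convex}
F_\lambda(V(\pi))\ge F_\lambda(v^0)+\tfrac1{72}\langle z,v^0-V(\pi)\rangle .
\end{equation}

\emph{A safe comparator.}
Pulling $e$ and playing $b=y_j$ gives $\E[bo]=\theta:=\sigma\langle\xi_e,y\rangle/k$.
Let $\pi^\circ$ do this, except that with probability $|\theta|/(1+|\theta|)\le\sigma$ it plays $b=-\operatorname{sign}(\theta)\,o$.
Then $\psi=\E[bo]=0$, so $\pi^\circ$ is safe and its main values equal those of $v^0$.
Its final state is within total variation distance $2\sigma$ of the uniform distribution on $\mathcal B$.
Each pattern value is thus within $\bH\sigma$ of $v^0_i$, and
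\[
F_\lambda(V(\pi^\circ))\le F_\lambda(v^0)+\bH\sigma/\sqrt q\le F_\lambda(v^0)+\epsilon .
\]

Together with~\eqref{eq:linear} and~\eqref{eq:convex}, this shows that a safe policy with gap at most $\epsilon$ satisfies
\[
\frac\psi8+\frac{\Sigma_\xi}2+\frac{z_0\sqrt q}4\miss_\xi\le\bar\epsilon .
\]
All three terms are nonnegative.
This gives the bound on $\psi$ and, by~\eqref{eq:constants}, the bound on $\miss_\xi$.
With two constraints, $\Sigma_\xi\le2\kappa\psi\le16\kappa\bar\epsilon=\sigma/8$.
With one constraint, $\Sigma_\xi\le2\bar\epsilon\le\sigma/8$.
\end{proof}

\begin{lemma}\label{lem:shift}
Every policy satisfies $\miss_0\le2\,\miss_\xi$, and pulls $e$ with probability at least $1-4\,\miss_0$.
If $\miss_0\le1/64$, then
\[
\bigl|\Sigma_0-\Sigma_\xi-\sigma\langle\xi_e,y\rangle/k\bigr|\le\sigma/8 .
\]
\end{lemma}

\begin{proof}
Let $E$ be the arm pulled, if any.
The likelihood ratio of an episode under $P_\xi$ and $P_0$ is $1+\sigma\xi_{E,j}o\ge1/2$ if there is a pull, and $1$ otherwise.
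This proves the first claim.
It also gives $\Sigma_0-\Sigma_\xi=\sigma\E_0[b\,\xi_{E,j}]$, where the integrand is zero without a pull.

Under $P_0$, the index $j$ is uniform and independent of $E$.
On episodes without a pull, draw a uniform $j$ as well.
Any arm other than $e$ misses $\mathcal B$ with conditional probability at least $1/4$, by the distance of the code.
The event $\{E=e,\ b=y_j\}$ therefore fails with probability at most $4\,\miss_0$, which proves the second claim.
On that event, $b\,\xi_{E,j}$ equals $y_j\xi_{e,j}$, whose mean is $\langle\xi_e,y\rangle/k$.
The two means thus differ by at most $8\,\miss_0\le1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Draw the vectors $\xi_e$ independently and uniformly, and run a reliable algorithm for $T$ episodes.
Let $\mathcal D$ consist of its observations and all its internal randomness.
Write $\widehat\pi_{e,y}$ for its output at $\lambda^{e,y}$, and define
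\[
G_e:=\bigl\{y:\ \miss_0(\widehat\pi_{e,y})\le1/64\ \text{ and }\ \Sigma_0(\widehat\pi_{e,y})\le3\sigma/8\bigr\}.
\]
This set is defined through $P_0$, so it is a function of $\mathcal D$ alone.
Let $\mathcal E$ be the event that all the policies $\widehat\pi_{e,y}$ are safe in $P_\xi$.

\emph{The set $G_e$ is often large.}
For fixed $\xi$ and $y$, with probability at least $1/2$ the event $\mathcal E$ holds and $\widehat\pi_{e,y}$ has gap at most $\epsilon$.
If in addition $\langle\xi_e,y\rangle\le k/8$, then $y\in G_e$ by Lemmas~\ref{lem:pref} and~\ref{lem:shift}.
A uniform $y$ violates this additional condition with probability at most $e^{-k/128}\le1/8$.
Hence $\E[\mathbf 1_{\mathcal E}\,2^{-k}|G_e|]\ge3/8$, and so
\[
\Pr\bigl(\mathcal E\text{ and }|G_e|\ge2^k/8\bigr)\ge1/4 .
\]

\emph{Safety keeps $\xi_e$ far from $G_e$.}
On $\mathcal E$, Lemma~\ref{lem:shift} gives, for every $y\in G_e$,
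\[
0\le\Sigma_\xi(\widehat\pi_{e,y})\le\sigma/2-\sigma\langle\xi_e,y\rangle/k .
\]
The Hamming distance from $\xi_e$ to $G_e$ is then at least $k/4$.
Thus the event
\[
\mathcal F_e:=\{|G_e|\ge2^k/8,\ \operatorname{dist}(\xi_e,G_e)\ge k/4\}
\]
has probability at least $1/4$.

\emph{This requires information.}
Fix a set $G$ with $|G|\ge2^k/8$, and let $X$ be the distance from a uniform point of the cube to $G$.
By McDiarmid's inequality, each tail of $X-\E X$ at $t$ has probability at most $e^{-2t^2/k}$.
Since $\Pr(X=0)\ge1/8$, we get $\E X\le\sqrt{(k/2)\ln8}\le k/8$, and then $\Pr(X\ge k/4)\le e^{-k/32}$.
So $\mathcal F_e$ has probability at most $e^{-k/32}$ under the product of the marginals of $\xi_e$ and $\mathcal D$.
By data processing, the mutual information satisfies
\[
I(\xi_e;\mathcal D)\ge\frac14\cdot\frac k{32}-\ln2\ge\frac k{256}.
\]

Each episode contains at most one pull, and a pull has divergence at most $\sigma^2$ from its law under $P_0$.
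Independence of the $\xi_e$ and the chain rule give
\[
\frac{Mk}{256}\le\sum_eI(\xi_e;\mathcal D)\le I(\xi;\mathcal D)\le\max_\xi\KL\bigl(P^{\mathcal D}_\xi\,\|\,P^{\mathcal D}_0\bigr)\le T\sigma^2 .
\]
Recall that $M\ge HSA/64$ and $k=\Omega(\Gamma)$.
With two constraints, $\sigma=O(\epsilon/(H\sqrt\phi))$, which proves the theorem.
With one constraint, $\sigma=O(\epsilon/H)$, which gives
\begin{equation}\label{eq:one-gamma}
T=\Omega(\Gamma H^3SA/\epsilon^2).
\end{equation}
\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We take $T$ large enough that $\beta\bar U\le\br^2/100$, for which $T=\tO(\phi H^2S^2A)$ suffices.
Since $L\le\Lambda\le\beta/16$, we then have
\[
1/T\le\eta_0\le\eta<\br/3 .
\]
The observations of a signal $f$ at step $h$ lie in $[0,b_h]$, for constants with $\sum_hb_h\le1$.
We write $\sum'$ for a sum over the steps strictly before stopping, and $\nu(\pi):=\max_j[J_{c_j}(\pi)-\bar\tau_j]^+$ for the violation of $\pi$.

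A \emph{reference policy} is a safe policy that does not depend on the data and is used only in the analysis.
By Carath\'eodory's theorem, we represent it as a mixture of at most $HSA+1$ deterministic Markov policies with the same true values.

We regard the samples at each triple as read from two independent i.i.d.\ arrays, one for the first $T$ episodes and one for the replay.
We use three kinds of concentration events.
\begin{enumerate}
\item[(E1)] For both arrays, every triple, every sample size $N\le T$ and every signal, we have $\KL(\hP\|P)\le SL/N$ and $|\widehat f-f|\le b_h\sqrt{L/N}$.
This uses Hoeffding's inequality and the bound $\Pr(\KL(\hP\|P)>t)\le(N+1)^Se^{-Nt}$ \citep[Theorem~11.2.1]{cover2006}.

\item[(E2)] For the sequences $X_t\in[0,1]$ named in Lemma~\ref{lem:cover}, with conditional means $\bar X_t$, we have $\sum X_t\le2\sum\bar X_t+L$ and $\sum\bar X_t\le2\sum X_t+2L$.
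Each inequality fails with probability at most $e^{-L}$, because the conditional means of $e^{X_t}$ and $e^{-X_t}$ are at most $e^{2\bar X_t}$ and $e^{-\bar X_t/2}$.

\item[(E3)] In the final model, call functions $G=(G_h)_h$ on states, with values in $[0,B]$, \emph{$\Lambda'$-concentrated} if at every known $x=(h,s,a)$,
\[
|(\hP-P)G_{h+1}(x)|\le\sqrt{2\Lambda'u(x)\operatorname{Var}_{P(\cdot|x)}G_{h+1}}+B\Lambda'u(x).
\]
We require this, with $\Lambda'=\Lambda$, of the empirical value functions of all signals under all menu policies and all components of the $|\mathcal Z|$ reference policies used below.
\end{enumerate}

To justify (E3), condition on the first $T$ episodes.
Backward induction makes each such $G_{h+1}$ a function of the replay arrays at steps after $h$.
It is therefore independent of $\hP(\cdot|x)$, and by Bernstein's inequality the bound fails at $x$ with probability at most $2e^{-\Lambda'}$.
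This covers the case $\Lambda=L+\ln(|\mathcal Z||\mathcal Y|)$.
The case $\Lambda=SL$ follows from (E1) for every $G$.
Indeed, the Donsker--Varadhan formula and Bernstein's moment bound give $|(\hP-P)G|\le\sqrt{2\KL(\hP\|P)\operatorname{Var}_PG}+B\,\KL(\hP\|P)/3$.

Apart from the factor $|\mathcal Z||\mathcal Y|$, which $\Lambda$ pays for, the union bounds here and in Appendix~\ref{app:ext} cost a factor less than $(2mnHSAT)^{10}$.
The total failure probability is thus at most $\delta$.
We work on the intersection of these events.

\subsection{Lemmas}

\begin{lemma}\label{lem:compare}
In each of the first $T$ rounds, every policy $\pi$ and signal $f$ satisfy $\hU/2\le U\le2\hU$ and $|\hJ_f-J_f|\le\br+3\beta\hU/\br$.
\end{lemma}

\begin{proof}
Let $p$ and $\widehat p$ be the laws of the stopped trajectory.
By the chain rule and (E1), $\KL(\widehat p\|p)\le SL\hU$.
The sum of $u$ along a trajectory is at most $H/\beta$, and $\|\sqrt p-\sqrt{\widehat p}\|_2^2\le\KL(\widehat p\|p)$.
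The triangle inequality in $\ell_2$ gives
\[
\bigl|\sqrt U-\sqrt{\hU}\bigr|\le\sqrt{H/\beta}\,\bigl\|\sqrt p-\sqrt{\widehat p}\bigr\|_2\le\tfrac14\sqrt{\hU},
\]
which proves the first claim.

For the second, we pass from $\hJ_f$ to $J_f$ in three steps.
Replacing $\widehat f$ by $f$ costs at most $\widehat\E\sum'b_h\sqrt{Lu}\le(L\hU)^{1/2}$.
Replacing $\widehat p$ by $p$ costs at most $(SL\hU)^{1/2}$, by Pinsker's inequality.
Removing the stopping costs at most its probability, which is at most $\beta U\le2\beta\hU$.
Finally, $2(SL\hU)^{1/2}\le\br+SL\hU/\br$.
\end{proof}

\begin{lemma}\label{lem:cover}
Every executed policy is safe, and the replay provides at least $N(x)$ samples at every known $x$.
For the final counts $N$, every policy satisfies $U(\pi)\le\bar U(1+\nu(\pi)/\br)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compare}, every safe policy is feasible in Line~\ref{line:lp}, and $\nu(\widetilde\pi^t)\le2\br+6\beta u_t/\br$.
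The choice of $p_t$ gives $p_t(2\br+6\beta u_t/\br)=(1-p_t)\br$, so $\pi^t$ is safe.

Let $X_t\le H/\beta\le1$ be the sum of the current function $u$ along episode $t$.
Its conditional mean is at least $p_tU(\widetilde\pi^t)\ge p_tu_t/2$.
Summing triple by triple gives $\sum_tX_t\le HSA(2+\ln T)\le HSAL$.
By (E2), some $t$ therefore has $p_tu_t\le8HSAL/T=\bar U/12$.
On the other hand, $p_tu_t\ge\min\{u_t/6,\ \br^2/(12\beta)\}$ and $\beta\bar U<\br^2$.
Hence $\min_tu_t\le\bar U/2$.
For the corresponding counts, every safe policy has $U\le2\hU\le\bar U$.
For an arbitrary $\pi$, the mixture with weight $\br/(\br+\nu(\pi))$ on $\pi$ and the rest on $\pi^\dagger$ is safe.
The stated bound follows because $U$ is nonnegative and linear in mixtures.

Finally, let $\bar N(x)$ be the sum over $t\le T$ of the probability that $\pi^t$ visits $x$.
Apply (E2) to the visit indicators of $x$ in each phase.
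We get $N(x)\le2\bar N(x)+L$, and the replay count is at least $4\bar N(x)-L\ge2N(x)-3L$.
This is at least $N(x)$ when $x$ is known.
\end{proof}

From now on, hats refer to the final model.

\begin{lemma}\label{lem:var}
Let $\pi$ be a deterministic Markov policy, and let $G$ have values in $[0,B]$ and be $\Lambda'$-concentrated, where $\Lambda'\le SL$.
Suppose that $G_{H+1}=0$, and that $G_h(s)=0$ whenever $(h,s,\pi_h(s))$ is unknown.
With expectations under $\pi$ and $P$, put $X:=\E\sum'|(\hP-P)G_{h+1}(x_h)|$, and suppose that
\begin{equation}\label{eq:drift}
\E{\textstyle\sum'}\bigl[G_h(s_h)-\hP G_{h+1}(x_h)\bigr]^+\le B+X .
\end{equation}
Then $X\le B\bigl(4\sqrt{\Lambda'U(\pi)}+\beta U(\pi)\bigr)$.
\end{lemma}

\begin{proof}
Let $Y:=\E\sum'\operatorname{Var}_{P(\cdot|x_h)}G_{h+1}$.
Since $G$ vanishes where the trajectory ends, telescoping gives
\[
Y\le\E{\textstyle\sum'}\bigl[G_h(s_h)^2-(PG_{h+1}(x_h))^2\bigr]\le2B\,\E{\textstyle\sum'}\bigl[G_h(s_h)-PG_{h+1}(x_h)\bigr]^+\le2B(B+2X).
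\]
By concentration and the Cauchy--Schwarz inequality,
\[
X\le\sqrt{2\Lambda'UY}+B\Lambda'U\le2B\sqrt{\Lambda'U}+X/2+5B\Lambda'U .
\]
Rearranging and using $10\Lambda'\le\beta$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:eval}
Let $\pi$ be a mixture of deterministic Markov policies whose empirical value functions for a signal $f$ are $\Lambda$-concentrated.
Then $|\hJ_f(\pi)-J_f(\pi)|\le\eta(1+\nu(\pi)/\br)$.
If they are $L$-concentrated, the same holds with $\eta_0$ in place of $\eta$.
\end{lemma}

\begin{proof}
Consider one component, with empirical value function $G$.
Telescoping gives
\[
\hJ_f-\E{\textstyle\sum'}f=\E{\textstyle\sum'}\bigl[\widehat f-f+(\hP-P)G_{h+1}\bigr].
\]
Bounding the signal error and the stopping probability as in Lemma~\ref{lem:compare}, we obtain
\begin{equation}\label{eq:sim}
|\hJ_f-J_f|\le\sqrt{LU}+\beta U+\E{\textstyle\sum'}|(\hP-P)G_{h+1}| .
\end{equation}
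Lemma~\ref{lem:var} applies with $B=1$, because the left side of~\eqref{eq:drift} is $\E\sum'\widehat f\le1$.
The error is thus at most $5\sqrt{\Lambda U}+2\beta U$.
This expression is concave in $U$, so the bound extends to mixtures.
It is at most $\eta\max\{1,U/\bar U\}$, and Lemma~\ref{lem:cover} finishes the proof.
The argument with $L$ in place of $\Lambda$ is identical.
\end{proof}

Let $\Pi_\lambda$ consist of a safe minimizer of $F_\lambda$ and, for each $i$, a safe maximizer of $V_i$.

\begin{lemma}\label{lem:final}
Suppose that every $\pi\in\mathcal Q$ is safe and satisfies $|\hJ_{r_i}(\pi)-J_{r_i}(\pi)|\le\eta$ for all $i$.
Suppose also that $\max_{\mathcal Q}J_z\ge J_z(\pi^*)-\Delta$ for all $z\in\mathcal Z$ and $\pi^*\in\Pi_\lambda$, where $\Delta\ge0$.
Then $\SubOpt_\lambda(\widehat\pi_\lambda)\le H(3\Delta+4\eta)+\epsilon/2$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:net}, the second hypothesis extends to every weight vector of the form $w\odot\lambda'$, with $\Delta':=\Delta+2\alpha$ in place of $\Delta$.
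The expression maximized in~\eqref{eq:stch} is concave in $w$ and affine in the mixture.
The minimax theorem therefore shows that some policy in $\mathcal Q$ has gap at most $H\Delta'$.

Coordinate vectors also have the form $w\odot\lambda'$, so each $V_i^*$ is estimated to within $H(\Delta'+\eta)$.
Hence $|\widehat F_\lambda(\pi)-F_\lambda(V(\pi))|\le H(\Delta'+2\eta)$ on $\mathcal Q$.
The gap of $\widehat\pi_\lambda$ is thus at most $H(3\Delta'+4\eta)$, and $6H\alpha=\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Lemma~\ref{lem:cover} proves safety during exploration.
For $\pi\in\mathcal Q$, Lemma~\ref{lem:eval} gives $\nu(\pi)\le\eta\nu(\pi)/\br$, so $\nu(\pi)=0$.
Thus every policy in $\mathcal Q$ is safe, and its signals are estimated to within $\eta$.

For $z\in\mathcal Z$, let $\pi_z^*$ maximize $J_z$ over safe policies.
Take as reference policy
\[
\pi^\circ:=(1-3\eta/\br)\pi_z^*+(3\eta/\br)\pi^\dagger .
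\]
By Lemma~\ref{lem:eval}, $\hJ_{c_j}(\pi^\circ)\le\bar\tau_j-2\eta$ for all $j$.

Put $\Psi:=(\hJ_z,-\hJ_{c_1},\dots,-\hJ_{c_n})$.
Every $y\in\Delta_{n+1}$ is within $\ell_1$ distance $1/T$ of some $y'\in\mathcal Y$.
The optimality of $\pi_{z,y'}$ then gives $\langle y,\Psi(\pi_{z,y'})-\Psi(\pi^\circ)\rangle\ge-1/T$.
By the minimax theorem, some mixture $\pi'$ of menu policies satisfies $\Psi(\pi')\ge\Psi(\pi^\circ)-1/T$ in every coordinate.
It follows that $\pi'\in\mathcal Q$ and
\[
J_z(\pi')\ge J_z(\pi^\circ)-3\eta\ge J_z(\pi_z^*)-6\eta/\br .
\]

Lemma~\ref{lem:final} now applies to all $\lambda$ simultaneously and gives $\SubOpt_\lambda(\widehat\pi_\lambda)\le22H\eta/\br+\epsilon/2$.
Since $\Lambda=\tO(\min\{\Gamma+n,S\})$, a value of $T$ of the stated order makes the first term at most $\epsilon/2$.\qed

\section{Proofs for the Extensions}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:one}}

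\noindent\textbf{Lower Bound.}
In view of~\eqref{eq:one-gamma}, it remains to prove $T=\Omega(\phi H^3SA/\epsilon^2)$.
Keep only the first constraint, replace $bo$ by $o$ in the table and in $\Sigma$, and take $\sigma:=128\kappa\bar\epsilon$.
Equation~\eqref{eq:ideal} and Lemma~\ref{lem:weights} are unchanged.
In $P_0$, the policy that pulls $e$ and plays $y_j$ is safe and has value $v^0$.
With this comparator, the proof of Lemma~\ref{lem:pref} gives the same bounds on $\psi$ and $\miss$ in $P_0$.

Choose an arm $e$ that is pulled at most $T/M$ times in expectation under $P_0$, and any $y$.
Consider the event that $\widehat\pi_{e,y}$ has $\psi\le8\bar\epsilon$ and pulls $e$ with probability at least $1/2$.
By reliability and Lemma~\ref{lem:shift}, it has probability at least $1/2$ under $P_0$.

Now set $\xi_e=(1,\dots,1)$ and leave all other arms unbiased.
In this instance, such a policy has $\Sigma\le8\kappa\bar\epsilon-\sigma/2<0$, so the event has probability at most $1/4$.
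Pinsker's inequality and the chain rule give
\[
\frac18\le\frac TM\cdot\frac12\ln\frac1{1-\sigma^2}\le\frac{T\sigma^2}M,
\]
which is the required bound.

\vspace{5pt}
\noindent\textbf{Safety of the Outputs.}
Exploration is unchanged, so it is safe by Lemma~\ref{lem:cover}.
Let $G^0$ be the optimal value function for minimizing the cost signal in the empirical model.
Write the empirical cost value function of $\pi_{z,y}$ as $G^0+G'$.
As in (E3), we may assume that $G^0$ is $L$-concentrated and that each $G'$ is $\Lambda$-concentrated.

The policy $\pi_{z,y}$ is optimal from every state.
Comparing it with the cost minimizer gives $(1-y)G'\le y$.
Since also $0\le G'\le1$, we get $G'\le2y$, and we use $B=2y$ for $G'$.
Both $G^0$ and $G'$ vanish at states where $\pi_{z,y}$ chooses an unknown triple.

Condition~\eqref{eq:drift} holds for $G^0$ with $B=1$, because $G^0_h-\hP G^0_{h+1}$ is at most the empirical cost signal at every known triple.
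For $G'$, the differences $G'_h-\hP G'_{h+1}$ along the policy are nonnegative, by the same inequality.
Their expected sum telescopes to at most $\E G'_1(s_1)+X\le2y+X$, so~\eqref{eq:drift} holds again.
Lemma~\ref{lem:var} and~\eqref{eq:sim} give, for $\pi_{z,y}$,
\[
|\hJ_c-J_c|\le5\sqrt{LU}+2\beta U+2y\bigl(4\sqrt{\Lambda U}+\beta U\bigr).
\]
By concavity and Lemma~\ref{lem:cover}, every $\pi\in\mathcal Q_y$ has cost error at most $\eta_y(1+\nu(\pi)/\br)$.
Since $\eta_y\le3\eta<\br$, this forces $\nu(\pi)=0$.
Hence every policy in $\mathcal Q$ is safe, which proves (R1).
By Lemma~\ref{lem:eval}, its rewards are estimated to within $\eta$.

\vspace{5pt}
\noindent\textbf{Accuracy.}
Fix $\lambda$.
For each of the at most $m+1$ policies $\pi^*\in\Pi_\lambda$, take the reference policy $\pi^\circ:=(1-3\eta_0/\br)\pi^*+(3\eta_0/\br)\pi^\dagger$.
As there are so few, we may assume that the value functions of their components are $L$-concentrated.
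Lemma~\ref{lem:eval} then gives $\hJ_c(\pi^\circ)\le\bar\tau-2\eta_0$.

Fix $z\in\mathcal Z$.
We claim that some $\pi'\in\mathcal Q$ has $\hJ_z(\pi')\ge\hJ_z(\pi^\circ)-3\eta$.
The inequality $\hJ_c(\pi_{z,y})\le\bar\tau-\eta_y$ holds at $y=0$, because $\pi_{z,0}$ minimizes $\hJ_c$.
If it holds at $y=1$, take $\pi'=\pi_{z,1}$.
Otherwise there are adjacent grid points $y'<y$ such that it holds at $y'$ and fails at $y$.

If $\hJ_c(\pi_{z,y'})\ge\bar\tau-\eta_y$, take $\pi'=\pi_{z,y'}$.
If not, take the mixture of $\pi_{z,y'}$ and $\pi_{z,y}$ whose empirical cost equals $\bar\tau-\eta_y$.
In both cases $\pi'\in\mathcal Q$ and $\hJ_c(\pi')\ge\bar\tau-\eta_y$, and $\pi'$ maximizes $y\hJ_z-(1-y)\hJ_c$ up to $1/T$.
Therefore
\[
y\bigl(\hJ_z(\pi^\circ)-\hJ_z(\pi')\bigr)\le(1-y)(2y\eta-\eta_0)+1/T\le3y\eta,
\]
where we used $1/T\le(1-y)\eta_0+y\eta$.
Dividing by $y>0$ proves the claim.

Lemma~\ref{lem:final} now applies with $\Delta=3\eta_0/\br+5\eta$.
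It gives $\SubOpt_\lambda(\widehat\pi_\lambda)\le H(9\eta_0/\br+19\eta)+\epsilon/2$.
Since $\Lambda=\tO(\Gamma)$, this is at most $\epsilon$ for a value of $T$ of the stated order.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}

For the lower bounds, take $z_0:=1/(10q)$, $g:=0$ and $\lambda^{e,y}:=z/\|z\|_1$.
Conditions~\eqref{eq:constants} hold with the new $\Gamma$, since $q\le c_0(H/\epsilon)^2$.
Put $F_\lambda(v):=-\langle\lambda,v\rangle$.
Then~\eqref{eq:convex} holds because $2\le\|z\|_1\le9/4$.
The comparator in Lemma~\ref{lem:pref} has $\psi=\Sigma=0$ and $\miss\le\sigma$.
By the equality case of Lemma~\ref{lem:weights}, it satisfies $F_\lambda(V(\pi^\circ))\le F_\lambda(v^0)+\bH\sigma/\sqrt q$.
The conclusion of Lemma~\ref{lem:pref} follows as before, and the remaining arguments do not involve the scalarization.

For the upper bounds, repeat the proof of Proposition~\ref{prop:net} for $\lambda$ itself, keeping no entries and drawing $\lceil2\alpha^{-2}\ln(4HSA)\rceil$ indices.
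This gives a net with $\ln|\mathcal Z|=\tO(\min\{m,\alpha^{-2}\})$.
Let the planner maximize $\hJ_\lambda$ over $\mathcal Q$.
Under the hypotheses of Lemma~\ref{lem:final}, its gap is at most $H(\Delta+2\alpha+2\eta)$, and the rest of each proof is unchanged.

For the last statement, note that exploration does not use $\mathcal Z$.
Given $\lambda$, plan with $\mathcal Z=\{\lambda\}$, so that $\Lambda=\tO(n)$.
For each fixed $\lambda$, the proof of Theorem~\ref{thm:upper} then gives safety and accuracy with probability at least $1-\delta$.\qed

\end{document}
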